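\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}{n^{1/4}\sqrt{\log n}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The stability margin of a Gaussian random Hurwitz matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum query cost of testing whether $\dot x=Ax$ is stable is governed by the
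margin $\omega_A=\min_{t\in\R}\sigma_{\min}(A-\ii tI)$. We determine this margin for a
typical stable matrix. Let $A\in\C^{n\times n}$ have independent centered complex
Gaussian entries of variance $1/n$, conditioned on $A$ being Hurwitz. With probability
tending to one,
\[
 \omega_A=\exp\bigl(-\gamma\sqrt n+O(\err)\bigr),\qquad
 \gamma=\frac\pi2\,\frac{\sqrt{1+x^2}-1}{x^{3/2}}=0.5942\ldots,
\]
where $x$ is the first positive root of $\tan x=x$. Yet every eigenvalue stays at least
$n^{-5}$ from the imaginary axis. The peak transient growth and the eigenvector condition
number are both $e^{(\gamma+o(1))\sqrt n}$. For $C\le L\le c\sqrt n$, the probability that
$\omega_A\ge e^{-L}\norm A$ lies between $\exp(-Cn^2L^{-2}\log^2L)$ and $\exp(-cn^2L^{-2})$.

As a consequence, $e^{(\gamma+o(1))\sqrt n}$ block-encoding queries are necessary and
sufficient for a quantum algorithm that rejects every unstable input to accept a typical
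$A$. For real Gaussian matrices, we show that $n^{-1/2}\log(1/\omega_A)$ lies between
$0.59$ and $0.80$ with probability tending to one.
\end{abstract}

\section{Introduction}

How far is a typical stable linear system from losing its stability? The system
$\dot x=Ax$ is asymptotically stable when $A$ is \emph{Hurwitz}, that is, when all of its
eigenvalues have negative real part. The norm of the smallest complex perturbation that
destroys this property is the margin \cite{HP}
\[
 \omega_A=\min_{t\in\R}\sigma_{\min}(A-\ii tI).
\]
Fitzsimmons, Serry, Kumari and Liu \cite{FSKL} showed that the margin also sets the price
of testing stability on a quantum computer. Given a normalized block-encoding of $A$ and a
promise $\nu\le\omega_A$, they prove that $\widetilde O(\sqrt n/\nu^2)$ queries suffice
and that $\Omega(\sqrt n/\nu)$ are needed in the worst case. To see what $\nu$ one can
expect, they examine real diagonal matrices with independent uniform entries, and find
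margins of order $1/n$ \cite[Section~6.2]{FSKL}.

In that family, conditioning on stability does not change the law of the margin. For dense
matrices the conditioning matters. A centered Gaussian matrix is Hurwitz with vanishing
probability, so its usual behavior says nothing about the inputs that a stability test has
to accept. This leads to our question:
\begin{quote}
\emph{What is the margin of a matrix drawn at random from among the Hurwitz matrices, and
how often does such a matrix satisfy a given promise $\nu$?}
\end{quote}

\subsection{Main results, proof strategy, and scope}

Let $G$ have independent centered Gaussian entries of variance $1/n$, fix $\tau<1$, and let
$A$ be $G-\tau I$ conditioned to be Hurwitz. For $\tau=0$, the direction of $A$ is uniform
in the cone of Hurwitz matrices. For general $\tau$, this is May's model \cite{May}
conditioned to be stable in its unstable regime.

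Theorem~\ref{thm:complex} shows that in the complex case
\[
 \log(1/\omega_A)=\gamma\sqrt n+O(\err)
\]
with high probability, where $\gamma=\gamma(\tau)>0$ is given by \eqref{eq:gamma}.
Theorem~\ref{thm:real} gives the order $\sqrt n$ in the real case, with the constant
determined up to a factor $1.35$. Theorem~\ref{thm:tail} shows that, in the complex case
and for $C\le L\le c\sqrt n$,
\[
 \exp\Bigl(-C\,\frac{n^2\log^2L}{L^2}\Bigr)\le
 \PP\bigl(\omega_A\ge e^{-L}\norm A\bigr)\le\exp\Bigl(-c\,\frac{n^2}{L^2}\Bigr).
\]
In particular, an inverse-polynomial promise holds for at most a fraction
$\exp(-\Omega(n^2/\log^2n))$ of the complex Hurwitz matrices. Theorem~\ref{thm:query}
converts the margin estimates into query bounds for typical inputs.
Table~\ref{tab:summary} lists the values for $\tau=0$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Hurwitz ensemble & Eigenvalue gap & Margin $\omega_A$ & Source\\
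\midrule
Real diagonal, uniform & order $1/n$ & order $1/n$ & \cite{FSKL}\\
Complex Gaussian & at least $n^{-5}$ & $e^{-(0.5942\ldots+o(1))\sqrt n}$
 & Theorem~\ref{thm:complex}\\
Real Gaussian & at least $n^{-5}$ & between $e^{-0.80\sqrt n}$ and $e^{-0.59\sqrt n}$
 & Theorem~\ref{thm:real}\\
\bottomrule
\end{tabular}
\caption{Typical margins. The eigenvalue gap is the distance from the spectrum to the
imaginary axis.}
\label{tab:summary}
\end{table}

The proof has two steps. First, the conditioning presses a positive fraction of the
eigenvalues against the imaginary axis. We control them finely by showing that
$\log|\det(zI-A)|$ is within $O(\log n)$ of a deterministic function, except very near the
eigenvalues. Second, the conditioning leaves the off-diagonal part of the Schur form
Gaussian. Each eigenvalue within distance $n^{-1/2}$ of $z$ then multiplies the resolvent
norm at $z$ by a constant factor. Near the origin there are on the order of $\sqrt n$ such
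eigenvalues, which produces the exponent.

All results are asymptotic in $n$ for fixed $\tau$, and concern Gaussian ensembles. They
make no claim about structured systems, such as those obtained by controller design.

Section~\ref{sec:model} defines the ensemble and the access model.
Section~\ref{sec:eigs} locates the eigenvalues, and Section~\ref{sec:margin} computes the
margin. Section~\ref{sec:tail} estimates how often a promise holds, and
Section~\ref{sec:query} proves the query bounds. Section~\ref{sec:param} discusses the
parameters, and Section~\ref{sec:concl} lists open questions.

\subsection{Related work}

\subsubsection{Eigenvector conditioning of random matrices}

Chalker and Mehlig \cite{CM} used the Schur form to study the eigenvalue condition numbers
of a complex Gaussian matrix. Bourgade and Dubach \cite[Theorem~2.2]{BD} showed that, given
the spectrum, each is a product of independent factors. Our Lemma~\ref{lem:product} is
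their recursion with several right-hand sides. Without conditioning, these condition
numbers are polynomial in $n$ \cite{BD,BKMS}. Dubach, Fares and Thomas \cite{DFT} condition
on one outlying eigenvalue, and find that its condition number converges to a constant. To
our knowledge, the effect of conditioning on stability on the margin or the eigenvectors
has not been determined before.

\subsubsection{Eigenvalues confined to a half-plane}

Armstrong, Serfaty and Zeitouni \cite{ASZ} proved that the limiting eigenvalue distribution
under a half-plane constraint charges the boundary line. That distribution was recently
computed explicitly \cite{Half,Bouali,Strip}, in work on the limiting spectrum and the
probability of stability. We claim no novelty for it. We verify the properties we need in
Appendix~\ref{app:eq} to keep the paper self-contained. Weak convergence to this
distribution is not enough for us, since our exponent is a singular statistic at scale
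$n^{-1/2}$.

\subsubsection{Coulomb gases}

Resampling one particle and bounding the resulting weighted polynomial is a method of Ameur
\cite{Ameur}; see also \cite{AR}. Thoma \cite{Thoma} develops related maximum principles.
Logarithmic bounds on the maximum of the potential, for smooth confinement, appear in
\cite{LLZ,Peilen}. Proposition~\ref{prop:regular} combines resampling with a minimum
principle to get a two-sided bound that holds up to a hard wall, and also for real
matrices. The energy argument in Appendix~\ref{app:layer} is standard; see \cite{CHM}.

\section{Problem formulation and access model}\label{sec:model}

We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_F$ for the
Frobenius norm. For diagonalizable $A$, let $\kappa_A$ be the infimum of
$\norm X\norm{X^{-1}}$ over its eigenvector matrices $X$. Throughout, $\tau<1$ is fixed and
$n$ is sufficiently large. Positive constants $c,C$ depend only on $\tau$ and may change
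from line to line. Complex Gaussians are circularly symmetric unless stated otherwise.

\begin{definition}[Random Hurwitz matrix]
Let $G$ be an $n\times n$ matrix of independent centered Gaussians, all real or all
complex, with $\EE|G_{ij}|^2=1/n$. We write $\PP$ for the law of $A=G-\tau I$ conditioned
on $A$ being Hurwitz.
\end{definition}

For $-\sqrt2<\tau<1$, define $\alpha\in(0,\pi)$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
 \tau=\frac{(\pi+\alpha)\cos\alpha-\sin\alpha}{\sqrt{\pi(\pi+\alpha-\sin\alpha\cos\alpha)}},
 \qquad
 \gamma=\frac{\pi(1-\cos\alpha)}{2\sqrt{\pi+\alpha-\sin\alpha\cos\alpha}}.
\end{equation}
The first expression decreases from $1$ to $-\sqrt2$, because its derivative has the sign
of $-\sin\alpha\,((\pi+\alpha)^2-\sin^2\alpha)$. For $\tau\le-\sqrt2$, define $\gamma$ by
taking $\alpha=\pi$.

Put $H=\{\Re z\le0\}$ and $V(z)=|z+\tau|^2$. We use the law of the Schur form of a complex
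Gaussian matrix \cite[(1.2) and (2.2)]{BD}. Since our conditioning involves only the
spectrum, it gives the following under $\PP$. The eigenvalues have density proportional to
\begin{equation}\label{eq:density}
 \prod_{i<j}|\lambda_i-\lambda_j|^2\prod_je^{-nV(\lambda_j)}\qquad\text{on }H^n.
\end{equation}
Given the spectrum, listed in any order we choose, $A$ is unitarily similar to
$T=\Lambda+N$. Here $\Lambda=\diag(\lambda_j)$, and $N$ is strictly upper triangular with
independent complex Gaussian entries of variance $1/n$. The real analogue is stated in
Appendix~\ref{app:real}.

We also use a translation estimate, valid over both fields. If $\mathcal A$ is a measurable
set of Hurwitz matrices with spectral radius $O(1)$, then
\begin{equation}\label{eq:shift}
 \PP(\mathcal A-dI)\ge e^{-Cn^2d}\,\PP(\mathcal A)\qquad(0<d\le1).
\end{equation}
Indeed, $A-dI$ is again Hurwitz, and the translation increases $\norm{A+\tau I}_F^2$ by at
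most $Cnd$.

Our access model is that of \cite{FSKL}. A block-encoding of $B$ is a unitary $U$, with
$a\ge1$ ancilla qubits, whose top-left block is exactly $B$. A query applies $U$ or
$U^\dagger$, possibly controlled. We do not supply a promise, and instead require soundness
on every input.

\begin{definition}[Certifier]
A certifier is a quantum query algorithm that accepts with probability at most $1/3$
whenever the encoded matrix has an eigenvalue with positive real part. It
\emph{certifies} a block-encoding if it accepts it with probability at least $2/3$.
\end{definition}

\section{Eigenvalues of a random Hurwitz matrix}\label{sec:eigs}

\begin{proposition}[Equilibrium measure; see Appendix~\ref{app:eq}]\label{prop:eq}
There are a compact set $S\subset H$, a constant $c_0$, and a conjugation-invariant
probability measure $\mu$ on $S$ with the following properties.
\begin{enumerate}
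\item The potential $g(z)=\int\log|z-w|\,d\mu(w)$ is Lipschitz on $\C$. The function
$F=V-2g-c_0$ is nonnegative on $H$ and vanishes on $S$.
\item The measure $\mu$ is the sum of $1/\pi$ times area on $S$ and a measure $\rho(t)\,dt$
on the axis $z=\ii t$. With $\rho_0=2\pi^{-3/2}\gamma$, we have
$\max\{0,\rho_0-Ct^2\}\le\rho(t)\le\rho_0$.
\end{enumerate}
\end{proposition}

Let $P(z)=\det(zI-A)$ and $h=\log|P|-ng$. The function $h$ is harmonic near infinity,
where it vanishes.

\begin{proposition}\label{prop:regular}
In both the real and the complex case, the following hold with probability at least
$1-n^{-2}$.
\begin{enumerate}
\item For all $i\ne j$, we have $|\lambda_j|\le C$, $\Re\lambda_j\le-n^{-5}$ and
$|\lambda_i-\lambda_j|\ge n^{-C}$.
\item For all $z\in\C$,
\[
 \log\min\{1,\dist(z,\spec A)\}-C\log n\le h(z)\le C\log n.
\]
\end{enumerate}
\end{proposition}

We call such a spectrum \emph{regular}. The main step is deterministic.

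\begin{lemma}\label{lem:min}
Let $M=\sup_\C h$. Suppose that all zeros of $P$ have modulus at most $R$, and that all but
at most one of them satisfy
\begin{equation}\label{eq:fekete}
 \log|P'(\lambda_j)|-ng(\lambda_j)\ge M-K\log n.
\end{equation}
Then the zeros are $n^{-C}$-separated and item 2 of Proposition~\ref{prop:regular} holds,
with $C$ depending also on $K$ and $R$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ satisfy \eqref{eq:fekete}. Since $g$ is Lipschitz,
$|P|\le Cn^K|P'(\lambda_j)|$ within distance $1/n$ of $\lambda_j$. Cauchy's estimates give
$|P(z)|\ge\frac12|P'(\lambda_j)||z-\lambda_j|$ on the closed disc $D_j$ of radius
$n^{-K-3}$ about $\lambda_j$. This proves separation, and shows that
\begin{equation}\label{eq:disc}
 h(z)\ge M-C\log n+\log|z-\lambda_j|\qquad(z\in D_j).
\end{equation}

Suppose there is no exceptional zero. Outside the discs, $h$ is superharmonic, including at
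infinity. By \eqref{eq:disc} and the minimum principle, $h\ge M-C\log n$ there. Evaluating
at infinity gives $M\le C\log n$. Since also $M\ge h(\infty)=0$, both bounds follow.

If $\lambda_*$ is exceptional, apply the same argument to $h+g-\log|z-\lambda_*|$. This
function is superharmonic outside the discs, vanishes at infinity, and is at least $h-C$ on
the discs. To return to $h$, use
$\log|z-\lambda_*|-g(z)\ge\log\min\{1,|z-\lambda_*|\}-C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
For a nonzero polynomial $Q$ of degree at most $n$, put
\[
 \norm Q_*=\sup_\C|Q|e^{-ng},\qquad \phi_Q=|Q|e^{-ng}/\norm Q_*\le1.
\]
By the maximum principle, the supremum is attained at some $z_0\in S$. Cauchy's estimate
and the Lipschitz property give
\begin{equation}\label{eq:peak}
 \phi_Q(z)\ge\tfrac12\quad\text{and}\quad n|F(z)|\le1\qquad\text{for }|z-z_0|\le c/n.
\end{equation}
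Fix $R\ge1$ such that $F(z)\ge|z|^2/2$ for $|z|\ge R$.

In the complex case, condition on all eigenvalues except $\lambda_j$, and let
$Q=P/(z-\lambda_j)$. By \eqref{eq:density}, the density of $\lambda_j$ on $H$ is
proportional to $\phi_Q^2e^{-nF}$. At least half of the disc in \eqref{eq:peak} lies in
$H$, so the density is at most $Cn^2\phi_Q^2e^{-nF}$. Hence, with probability
$1-O(n^{-4})$, every $j$ has $|\lambda_j|\le R$ and $\phi_Q(\lambda_j)\ge n^{-10}$. Now
$P'(\lambda_j)=Q(\lambda_j)$, and $\norm P_*\le C\norm Q_*$ because $\norm P_*$ is attained
on $S$. So the hypotheses of Lemma~\ref{lem:min} hold. Appendix~\ref{app:real} shows that
they also hold with probability $1-O(n^{-4})$ in the real case.

Finally, apply \eqref{eq:shift} with $d=n^{-5}$ to the event just found. It shows that all
real parts are below $-n^{-5}$ with probability $1-O(n^{-3})$.
\end{proof}

The statistic that controls the resolvent is
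\[
 \Sigma_s(z)=\frac12\sum_{j:\,\lambda_j\ne z}\log\Bigl(1+\frac{s^2}{|z-\lambda_j|^2}\Bigr).
\]

\begin{corollary}\label{cor:sums}
Let the spectrum be regular and $s\ge0$. If $z\in\spec A$ or $\dist(z,\spec A)\ge n^{-6}$,
then
\begin{equation}\label{eq:U}
 \Sigma_s(z)\le\pi\rho_0ns+Cn\min\{s,s^2\log n\}+C\log n.
\end{equation}
For every $t\in\R$,
\begin{equation}\label{eq:L}
 \Sigma_s(n^{-1}+\ii t)\ge\pi\rho_0ns-Cn(st^2+s^2)-C\log n.
\end{equation}
\end{corollary}

\begin{proof}
Since $\Sigma_s$ is nonnegative and increasing in $s$, we may assume $s\ge1/n$. The
probability density $k_s(w)=s^2/(\pi(|w|^2+s^2)^2)$ has logarithmic potential
$\frac12\log(|z|^2+s^2)$. Thus, off the spectrum,
\[
 \Sigma_s(z)=nI_s(z)+(k_s*h)(z)-h(z),\qquad
 I_s(z)=\frac12\int\log\Bigl(1+\frac{s^2}{|z-w|^2}\Bigr)d\mu(w).
\]
Regularity gives $h(w)\ge-C\log n-\sum_j\log_+(n^{-2}/|w-\lambda_j|)$. The sum has integral
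at most $2n^{-3}$, and $k_s\le n^2$. Hence $|k_s*h|\le C\log n$, and
$\Sigma_s=nI_s+O(\log n)$ at distance at least $n^{-6}$ from the spectrum. Removing the
$j$th term and letting $z\to\lambda_j$ gives
$\Sigma_s(\lambda_j)\le nI_s(\lambda_j)+C\log n-\log s$, where $-\log s\le\log n$.

It remains to estimate $I_s$. Since $\frac12\int_\R\log(1+s^2/u^2)\,du=\pi s$, the axis
contributes at most $\pi\rho_0s$. As $S$ has area at most $\pi$, the area part contributes
at most
\[
 \tfrac12\int_0^1\log(1+s^2/u)\,du
 =\tfrac12\log(1+s^2)+\tfrac12s^2\log(1+s^{-2})\le C\min\{s,s^2\log n\}.
\]
This proves \eqref{eq:U}. For \eqref{eq:L}, keep only the axis and use
\[
 \log\Bigl(1+\frac{s^2}{u^2+n^{-2}}\Bigr)\ge
 \log\Bigl(1+\frac{s^2}{u^2}\Bigr)-\log\Bigl(1+\frac{n^{-2}}{u^2}\Bigr)
\]
together with $\rho_0-Ct^2-C\min\{u^2,1\}\le\rho(t+u)\le\rho_0$. The result is
$I_s(n^{-1}+\ii t)\ge\pi s(\rho_0-Ct^2)-Cs^2-\pi\rho_0/n$.
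\end{proof}

\section{Determining the margin from the Schur form}\label{sec:margin}

\begin{lemma}\label{lem:product}
Let $T$ be an $m\times m$ upper triangular matrix with fixed diagonal entries
$\lambda_j\ne z$, and let $B$ be $m\times k$. Suppose that the entries of $B$ and the
entries of $T$ above the diagonal are independent centered complex Gaussians of variance
$1/n$. Then $X=(T-zI)^{-1}B$ satisfies
\[
 \det(I_k+X^\dagger X)=\prod_{j=1}^m\Bigl(1+\frac{\Gamma_j}{n|\lambda_j-z|^2}\Bigr),
\]
where the $\Gamma_j$ are independent Gamma variables of shape $k$ and scale $1$.
\end{lemma}

\begin{proof}
Solve from the bottom. The $j$th row of $X$ is
$x_j=(b_j-\sum_{l>j}T_{jl}x_l)/(\lambda_j-z)$. Put $M_j=I+\sum_{l>j}x_l^\dagger x_l$. Given
the later rows, the numerator is $n^{-1/2}\eta_jM_j^{1/2}$ for a standard complex Gaussian
row $\eta_j$. Therefore $\det M_{j-1}/\det M_j=1+x_jM_j^{-1}x_j^\dagger$ is the stated
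factor, with $\Gamma_j=\norm{\eta_j}^2$.
\end{proof}

\begin{theorem}[Complex matrices]\label{thm:complex}
In the complex case, with probability at least $1-1/n$, each of
\[
 \log\frac1{\omega_A},\qquad\log\sup_{t\ge0}\norm{e^{tA}},\qquad\log\kappa_A
\]
equals $\gamma\sqrt n+O(\err)$. On the same event, $\frac12\le\norm A\le n$ and every
eigenvalue has real part at most $-n^{-5}$.
\end{theorem}

\begin{proof}
Condition on a regular spectrum. Except with probability $e^{-cn^2}$, we have
$n/4\le\norm N_F^2\le n$, which gives the bounds on $\norm A$.

Let $z$ be an eigenvalue or the point $1/n$. With independent exponential variables $E_j$
of mean one, put
\[
 Y(z)=\frac12\sum_{j:\,\lambda_j\ne z}\log(1+a_jE_j),\qquad a_j=\frac1{n|\lambda_j-z|^2}.
\]
Its mean is the average of $\Sigma_s(z)$ over $s=\sqrt{E_1/n}$. Since
$\EE\sqrt{E_1}=\sqrt\pi/2$ and $\gamma=\pi^{3/2}\rho_0/2$, Corollary~\ref{cor:sums} gives
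\[
 \EE Y(\lambda_j)\le\gamma\sqrt n+C\log n,\qquad \EE Y(1/n)\ge\gamma\sqrt n-C\log n.
\]
Let $p_j=a_j/(1+a_j)$. By concavity of the logarithm,
\[
 p_j\log E_j\le\log\frac{1+a_jE_j}{1+a_j}\le p_jE_j.
\]
So the centered $j$th summand has subexponential norm $O(p_j)$. By \eqref{eq:U},
$\sum p_j^2\le\sum\log(1+a_j)\le C\sqrt n$. Bernstein's inequality
\cite[Theorem~2.8.1]{Ver} now gives
\begin{equation}\label{eq:conc}
 |Y(z)-\EE Y(z)|\le C\err\quad\text{with probability at least }1-n^{-3}.
\end{equation}

Let $\Pi_j$ be the spectral projector of $\lambda_j$. Place $\lambda_j$ last in the Schur
form, with leading block $T'$ and last column $(b,\lambda_j)$. Then
$\norm{\Pi_j}^2=1+\norm{(T'-\lambda_jI)^{-1}b}^2$. By Lemma~\ref{lem:product} with $k=1$,
$\log\norm{\Pi_j}$ has the law of $Y(\lambda_j)$. A union bound gives
\[
 \log\sum_j\norm{\Pi_j}\le\gamma\sqrt n+C\err.
\]
Next apply the lemma to the whole Schur form, with $z=1/n$ and an independent Gaussian
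vector $b$. Since $\norm b\le2$ except with exponentially small probability,
\[
 \log\norm{(A-n^{-1}I)^{-1}}\ge\gamma\sqrt n-C\err.
\]
The theorem follows from these two estimates and
\begin{gather*}
 \norm{(A-n^{-1}I)^{-1}}\le\omega_A^{-1}\le n^5\sum_j\norm{\Pi_j},\\
 n^{-1}\norm{(A-n^{-1}I)^{-1}}\le\sup_{t\ge0}\norm{e^{tA}}\le\kappa_A\le\sum_j\norm{\Pi_j}.
\end{gather*}
The first line uses the maximum principle in the right half-plane and the partial fraction
expansion of the resolvent. The second starts from the Laplace transform of $e^{tA}$. For
its last step, scale each biorthogonal pair of eigenvectors to have equal norms, so that
$\norm X_F^2=\norm{X^{-1}}_F^2=\sum_j\norm{\Pi_j}$.
\end{proof}

\begin{theorem}[Real matrices; see Appendix~\ref{app:real}]\label{thm:real}
Let $\gamma'=2^{5/4}\pi^{-1/2}\gamma<1.342\,\gamma$. In the real case, with probability at
least $1-1/n$,
\[
 \gamma\sqrt n-C\err\le\log\frac1{\omega_A}\le\gamma'\sqrt n+C\log n.
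\]
On the same event, $\frac12\le\norm A\le n$ and every eigenvalue has real part at most
$-n^{-5}$.
\end{theorem}

\section{How often a promise holds}\label{sec:tail}

\begin{theorem}\label{thm:tail}
In the complex case, for $C\le L\le c\sqrt n$,
\[
 \exp\Bigl(-C\,\frac{n^2\log^2L}{L^2}\Bigr)\le
 \PP\bigl(\omega_A\ge e^{-L}\norm A\bigr)\le\exp\Bigl(-c\,\frac{n^2}{L^2}\Bigr).
\]
\end{theorem}

The upper bound needs a coarser statement than Proposition~\ref{prop:regular}, but with a
much smaller failure probability.

\begin{lemma}[See Appendix~\ref{app:layer}]\label{lem:layer}
There is $c_1>0$ such that, for $n^{-1/2}\le\delta\le1$, the rectangle
$[-2\delta,0]\times[-2,2]$ contains at least $c_1n$ eigenvalues of the complex ensemble
with probability at least $1-e^{-cn^2\delta}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tail}]
Let $\delta=\epsilon/L$, for a small constant $\epsilon$ chosen below. Restrict the range
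of $L$ so that $L\ge1$ and $n\delta^2\ge4$. Set
\[
 m=\lfloor c_1n\delta/6\rfloor,\qquad k=\lceil18n\delta^2\rceil\ge72.
\]
Condition on a spectrum as in Lemma~\ref{lem:layer}, and cover the rectangle by at most
$3/\delta$ squares of side $2\delta$. Split the eigenvalues in each square into groups of
size $m$, leaving at most $c_1n/2$ unused in total. This gives at least $c_1n/(2m)$
disjoint groups. Each lies within $3\delta$ of a point $z$ on the imaginary axis.

List each group consecutively in the Schur form. The corresponding diagonal blocks $T'$ are
independent, and each satisfies $\norm{(T'-zI)^{-1}}\le1/\omega_A$. Apply
Lemma~\ref{lem:product} to one block, with an independent $m\times k$ matrix $B$. The $j$th
factor is at least $2$ unless $\Gamma_j<k/2$, which has probability at most $e^{-k/8}$.
Hence
\[
 \Pr\bigl(\det(I+X^\dagger X)<2^{m/2}\bigr)\le2^me^{-km/16}\le\tfrac12e^{-km/32}.
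\]
On the other hand, if $\norm{(T'-zI)^{-1}}\le2e^L$ and $\norm B\le4$, then
\[
 \det(I+X^\dagger X)\le(1+64e^{2L})^k\le e^{7Lk}\le e^{133\epsilon n\delta}<2^{m/2},
\]
provided $\epsilon$ is small in terms of $c_1$. The event $\norm B\le4$ is independent of
$T'$, and has probability at least $1/2$ because $m,k\le n$. So
$\norm{(T'-zI)^{-1}}\le2e^L$ has probability at most $e^{-km/32}$.

Multiplying over the groups, $\omega_A\ge e^{-L}/2$ has conditional probability at most
$e^{-c_1nk/64}\le e^{-cn^2/L^2}$. It remains to add the failure probability in
Lemma~\ref{lem:layer} and the probability, at most $e^{-cn^2}$, that $\norm A<1/2$.
\end{proof}

For the lower bound, we split the Schur form into $k$ diagonal blocks and change its law so
that each block has a well-conditioned eigenbasis. We use the following bound of Bandeira
and van Handel \cite[Theorem~3.1]{BvH}, applied to real and imaginary parts. If $Y$ is
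$n\times n$ with independent centered Gaussian entries of variances $v_{ij}$, then
\begin{equation}\label{eq:bvh}
 (\EE\norm Y)^2\le C\Bigl(\max_i\sum_jv_{ij}+\max_j\sum_iv_{ij}+\max_{i,j}v_{ij}\log n\Bigr).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tail}]
Let $k=\lfloor L/(3\log L)\rfloor\le\sqrt n/\log n$ and $\delta=K/k$. The large constant
$K$ is chosen below; until then, $C$ does not depend on it. Condition on a regular
spectrum.

There is a partition of the eigenvalues into $k$ classes such that, for every $j$,
\begin{equation}\label{eq:classes}
 \sum_{i\ne j\text{ in the class of }j}
 \log\Bigl(1+\frac{9\delta^2}{4|\lambda_i-\lambda_j|^2}\Bigr)\le\frac{Cn\delta}k.
\end{equation}
To see this, assign classes independently and uniformly. By \eqref{eq:U}, the mean of the
left side is $O(n\delta/k)$. Each term is $O(\log n)$ by separation, and
$n\delta/k\ge\log^2n$. Chernoff's inequality and a union bound give the claim.

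Order the Schur form by class. Within one class, write the unit upper triangular
eigenvector matrix of the diagonal block as $X=I+W$. Let $u_i$ and $w_i$ be the parts of
row $i$ of $N$ and $W$ that lie in this block, to the right of the diagonal. The
eigenvector equation reads
\[
 w_i=u_iX_iD_i^{-1},\qquad D_i=\diag(\lambda_j-\lambda_i)_{j>i}.
\]
Here $X_i$ is the principal submatrix of $X$ on the indices $j>i$, and it depends only on
later rows.

Define a new law $\widetilde\PP$ by drawing the rows from the bottom. If
$\norm{X_i-I}\le1/2$, draw $u_i$ as a centered complex Gaussian with covariance
\[
 \widetilde\EE\,u_i^\dagger u_i=n^{-1}(I+X_iJ_iX_i^\dagger)^{-1},\qquad
 J_i=\delta^2|D_i|^{-2}.
\]
Otherwise, draw it from its original law. A modified row multiplies the density by at most
$\det(I+X_iJ_iX_i^\dagger)\le\det(I+\frac94J_i)$. Doing this in every class and using
\eqref{eq:classes}, we get
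\begin{equation}\label{eq:ratio}
 d\widetilde\PP/d\PP\le\exp(CKn^2/k^2).
\end{equation}
For a modified row, the conditional covariance of $w_i$ is
\[
 n^{-1}(D_i^\dagger)^{-1}\bigl((X_i^\dagger X_i)^{-1}+J_i\bigr)^{-1}D_i^{-1}
 \preceq\Theta_i:=\frac9{4n}\bigl(|D_i|^2+\delta^2I\bigr)^{-1}.
\]

From now on, $X$ and $W$ denote the block-diagonal matrices formed from all classes. Let
$W^\circ$ be $W$ with its unmodified rows replaced by zero. If $\norm{W^\circ}\le1/2$, then
induction from the bottom of each block shows that every row was modified, so $W=W^\circ$.
For each row, draw a conditionally independent Gaussian $w_i'$ whose covariance is
$\Theta_i$ minus the conditional covariance of $w_i^\circ$. Each of $W^\circ\pm W'$ then
has independent Gaussian entries, with variances given by the deterministic diagonal
matrices $\Theta_i$.

By \eqref{eq:classes} and $u/(1+u)\le\log(1+u)$, the row and column sums of these variances
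are at most $C/(k\delta)=C/K$. Each variance is at most $C/(n\delta^2)\le C/(K\log n)^2$.
So \eqref{eq:bvh} and the triangle inequality give
$\widetilde\EE\norm{W^\circ}\le CK^{-1/2}$. Fix $K$ so that this is at most $1/4$. By
Markov's inequality and \eqref{eq:ratio}, the event $\norm W\le1/2$ has probability at
least $e^{-Cn^2/k^2}$ under the original law.

The part $N'$ of $N$ outside the diagonal blocks is independent of this event. Jensen's
inequality gives $\EE\norm{N'}\le\EE\norm G\le3$, so $\norm{N'}\le6$ with probability at
least $1/2$. On both events, $\norm X\norm{X^{-1}}\le3$ and
$X^{-1}TX=\Lambda+X^{-1}N'X$. The last term has norm at most $18$ and is strictly block
upper triangular with at most $k$ blocks. For $\Re z=d:=k^{-2}$, the Neumann series
terminates and gives
\[
 \norm{(A-zI)^{-1}}\le3\sum_{l=0}^{k-1}18^ld^{-l-1}\le(18k^2)^k.
\]
Thus $A-dI$ has norm $O(1)$ and margin at least $(18k^2)^{-k}$. For large $L$, the ratio of
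margin to norm is at least $e^{-3k\log k}\ge e^{-L}$. Averaging over regular spectra and
applying \eqref{eq:shift}, these translates have probability at least $e^{-Cn^2/k^2}$.
\end{proof}

\section{Certifying stability using the block-encoding of $A$}\label{sec:query}

\begin{theorem}\label{thm:query}
Let $A$ be a random Hurwitz matrix and $B=A/(2\norm A)$.
\begin{enumerate}
\item In both the real and the complex case, the following holds with probability at least
$1-1/n$. No certifier using fewer than $\exp(\gamma\sqrt n-C\err)$ queries certifies any
block-encoding of $B$.
\item In the complex case, there is a certifier using $\exp(\gamma\sqrt n+C\err)$ queries
that, with probability at least $1-1/n$ over $A$, certifies every block-encoding of $B$.
In the real case, the same holds with $\gamma'$ in place of $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:complex} or Theorem~\ref{thm:real}. Then
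$\omega=\omega_B$ lies between $\omega_A/(2n)$ and $\omega_A$, and $\omega\le1/20$.

For item 1, choose $t\in\R$ and a unit vector $v$ with $\norm{(B-\ii tI)v}=\omega$. Given a
block-encoding $U$ of $B$, put
\[
 \chi=U(|0^a\rangle\otimes v)=|0^a\rangle\otimes Bv+\varphi,\qquad
 \chi'=|0^a\rangle\otimes(\omega+\ii t)v+s\varphi,
\]
where $s>0$ makes $\chi'$ a unit vector. The first components differ by at most $2\omega$
and have norms at most $3/5$. As $\sqrt{1-u^2}$ is $\frac34$-Lipschitz on $[0,\frac35]$, we
get $\norm{\chi-\chi'}\le5\omega/2$. Let $Z$ map $\chi$ to $\chi'$, acting as an element of
$\mathrm{SU}(2)$ on a plane containing both and as the identity on its complement. Then
$\norm{Z-I}=\norm{\chi-\chi'}$.

The unitary $ZU$ encodes a matrix with eigenvalue $\omega+\ii t$, so a certifier accepts it
with probability at most $1/3$. Replacing $U$ by $ZU$ in $q$ queries changes the acceptance
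probability by at most $5q\omega/2$, by the hybrid argument \cite{BBBV}. Certifying $U$
therefore requires $q\ge2/(15\omega)$.

For item 2, let $\nu$ be the deterministic lower bound on $\omega$ given by the relevant
theorem. Estimate the real and imaginary parts of every entry to within $\nu/(8n)$, using
Hadamard tests and amplitude estimation \cite{BHMT}. With $O(n^3\nu^{-1}\log n)$ queries,
this yields a matrix $\widehat B$ within $\nu/4$ of the encoded matrix, with probability at
least $2/3$. Accept if $\widehat B$ is Hurwitz and $\omega_{\widehat B}\ge\nu/2$. When the
estimate is accurate, this rule rejects every non-Hurwitz matrix and accepts every Hurwitz
matrix of margin at least $\nu$.
\end{proof}

The lower bound holds even for a certifier tailored to $A$. It reflects the access model.
Accuracy $e^{-O(\sqrt n)}$ costs only $O(\sqrt n)$ bits per entry when the entries are
written down, but it is expensive to reach through a block-encoding.

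\section{Parameter dependence}\label{sec:param}

\subsection{Dependence of $\gamma$ on the damping $\tau$}

For $\tau=0$, equation \eqref{eq:gamma} says that $x=\pi+\alpha=4.4934\ldots$ solves
$\tan x=x$. Substituting $\cos\alpha=(1+x^2)^{-1/2}$ gives the value of $\gamma$ in the
abstract, and $\gamma'<0.798$. As $\tau\uparrow1$, we have
$\gamma\sim\frac{\sqrt\pi}2(1-\tau)$. So any fixed shortfall from May's stability threshold
$\tau=1$ already gives a stretched-exponential margin. For $\tau\le-\sqrt2$, the limiting
spectrum lies entirely on the axis \cite{ASZ}, and $\gamma$ stays at $\sqrt{\pi/2}$.

\subsection{Margin, eigenvalue gap and eigenvector conditioning}

In general the margin does not control $\kappa_A$, as an example in
\cite[Section~6.1]{FSKL} shows. For typical complex Hurwitz matrices,
Theorem~\ref{thm:complex} gives $\kappa_A=\omega_A^{-1+o(1)}$. A cost bound that is
polynomial in $\kappa_A$ is therefore also stretched-exponential on these inputs. A normal
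matrix with the same spectrum would have margin at least $n^{-5}$, so the whole exponent
$\gamma\sqrt n$ comes from non-normality.

\section{Conclusions and future work}\label{sec:concl}

A Gaussian matrix conditioned to be Hurwitz, with fixed damping $\tau<1$, has margin
$e^{-\Theta(\sqrt n)}$ with high probability. Certifying it from a block-encoding takes
$e^{\Theta(\sqrt n)}$ queries. In the complex case we have found the constant in the
exponent, and we have estimated the probability of a much larger margin.

Two gaps remain in our bounds. For real matrices, we have not shown that
$n^{-1/2}\log(1/\omega_A)$ converges, nor decided whether the limit is $\gamma$. In
Theorem~\ref{thm:tail}, the two exponents differ by a factor $\log^2L$. It would also be
interesting to treat non-Gaussian entries, and blocks of Haar-random unitaries.

\begin{thebibliography}{99}\small
\bibitem{FSKL} M. Fitzsimmons, M. Serry, M. Kumari and J. Liu, Quantum query complexity of
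Hurwitz stability testing, arXiv:2610.41180.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, Stability radii of linear systems,
\emph{Systems Control Lett.} 7 (1986).
\bibitem{May} R. M. May, Will a large complex system be stable?, \emph{Nature} 238 (1972).
\bibitem{CM} J. T. Chalker and B. Mehlig, Eigenvector statistics in non-Hermitian random
matrix ensembles, \emph{Phys. Rev. Lett.} 81 (1998).
\bibitem{BD} P. Bourgade and G. Dubach, The distribution of overlaps between eigenvectors
of Ginibre matrices, \emph{Probab. Theory Related Fields} 177 (2020); arXiv:1801.01219.
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, Gaussian
regularization of the pseudospectrum and Davies' conjecture, arXiv:1906.11819.
\bibitem{DFT} G. Dubach, A. Fares and L. Thomas, On stability of outliers from the circular
law, arXiv:2606.16609.
\bibitem{ASZ} S. N. Armstrong, S. Serfaty and O. Zeitouni, Remarks on a constrained
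optimization problem for the Ginibre ensemble, \emph{Potential Anal.} 41 (2014);
arXiv:1304.1964.
\bibitem{Half} What is the probability that all eigenvalues of a Ginibre matrix lie in a
half-plane, and how are they distributed?, preprint, arXiv:2612.26139.
\bibitem{Bouali} M. Bouali, Elliptic Ginibre ensembles under half-plane and index
constraints, arXiv:2612.41464.
\bibitem{Strip} Strip confinement probabilities and equilibrium measures for elliptic
Ginibre ensembles, preprint, arXiv:2612.49298.
\bibitem{Ameur} Y. Ameur, A localization theorem for the planar Coulomb gas in an external
field, arXiv:1907.00923.
\bibitem{AR} Y. Ameur and J. L. Romero, The planar low temperature Coulomb gas: separation
and equidistribution, \emph{Rev. Mat. Iberoam.} 39 (2023).
\bibitem{Thoma} E. Thoma, A maximum principle for the Coulomb gas: microscopic density
bounds, confinement estimates, and high temperature limits, arXiv:2501.02733.
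\bibitem{LLZ} G. Lambert, T. Lebl\'e and O. Zeitouni, Law of large numbers for the maximum
of the two-dimensional Coulomb gas potential, arXiv:2303.09912.
\bibitem{Peilen} L. Peilen, On the maximum of the potential of a general two-dimensional
Coulomb gas, arXiv:2403.00670.
\bibitem{CHM} D. Chafa\"i, A. Hardy and M. Ma\"ida, Concentration for Coulomb gases and
Coulomb transport inequalities, \emph{J. Funct. Anal.} 275 (2018).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University
Press, 2018.
\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of
random matrices with independent entries, \emph{Ann. Probab.} 44 (2016).
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, Strengths and
weaknesses of quantum computing, \emph{SIAM J. Comput.} 26 (1997).
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp, Quantum amplitude
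amplification and estimation, \emph{Contemp. Math.} 305 (2002).
\bibitem{LS} N. Lehmann and H.-J. Sommers, Eigenvalue statistics of random real matrices,
\emph{Phys. Rev. Lett.} 67 (1991).
\bibitem{Edelman} A. Edelman, The probability that a random real Gaussian matrix has $k$
real eigenvalues, related distributions, and the circular law, \emph{J. Multivariate Anal.}
60 (1997).
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

Assume first that $-\sqrt2\le\tau<1$, and put
$r=\sqrt{\pi/(\pi+\alpha-\sin\alpha\cos\alpha)}$.

\paragraph{The conformal map.}
For $|w|>1$, let $\xi=(w+w^{-1})/2$, $\zeta=(w-w^{-1})/2$, and
\[
 u_\beta(w)=\frac\beta\pi+\frac1{\pi\ii}\log\frac{w-e^{-\ii\beta}}{w-e^{\ii\beta}},
\]
where the logarithm vanishes at infinity. Then $\Re u_\beta\in[0,1]$ is the harmonic
measure of the arc $|\theta|<\beta$, and $\Im u_\beta\le0$ when $\Im w\ge0$. Define
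\[
 q=\int_0^\alpha u_\beta\sin\beta\,d\beta=(\xi-\cos\alpha)u_\alpha-\frac\alpha\pi\zeta,
 \qquad \psi=r(w-\cos\alpha-q).
\]
The two expressions for $q$ agree because both are bounded, are real at infinity, and have
real part $(\cos\theta-\cos\alpha)_+$ on the circle. The map $\psi$ is continuous up to the
circle, and $\psi'$ has at worst logarithmic singularities at $e^{\pm\ii\alpha}$. Write
$\psi(e^{\ii\theta})=x(\theta)+\ii y(\theta)$. Then
\[
 x(\theta)=r\min\{0,\cos\theta-\cos\alpha\},\qquad
 \Im\psi(w)\ge r\Im w\quad\text{for }\Im w\ge0.
\]
Differentiation gives
\[
 \frac1r\frac{d\psi}{d\xi}=1-u_\alpha
 +\frac{\pi+\alpha+\sin\alpha}{2\pi}\,\frac{w+1}{w-1}
 +\frac{\pi+\alpha-\sin\alpha}{2\pi}\,\frac{w-1}{w+1},
\]
which has positive real part. The region $\{|w|>1,\ \Im w>0\}$ corresponds to the convex
set $\Im\xi>0$, so $\psi$ is injective on it and maps it into the upper half-plane. By
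conjugation symmetry and openness, $\psi$ is injective on $|w|>1$. Let $D$ be its image and
$S=\C\setminus D$. The boundary of the compact set $S$ is the image of the circle, so
$S\subset H$.

\paragraph{The potential.}
At infinity, $\pi q=\sin\alpha-\alpha\cos\alpha+(\alpha-\sin\alpha\cos\alpha)w^{-1}+O(w^{-2})$.
With $z=\psi(w)$, the definitions of $r$ and $\alpha$ therefore give
\[
 2r(\xi-\cos\alpha)-z+\tau=z^{-1}+O(z^{-2}).
\]
So the left side equals $g_x-\ii g_y$ for a harmonic function $g=\log|z|+o(1)$ on $D$. The
function $F=V-2g-c_0$ satisfies
\[
 F_x-\ii F_y=-2W,\qquad W=2r(\xi-\cos\alpha)-2\Re z.
\]
On the circle, $W=2r(\cos\theta-\cos\alpha)_+$, so $dF=-2W\,dx(\theta)=0$ along it. Choose
$c_0$ so that $F$ vanishes on $\partial D$. Extend $F$ by zero on $S$, and extend $g$ by
$g=(V-F-c_0)/2$. Then $g$ is Lipschitz on $\C$.

In the upper half of $D$, we have $F_y=4r\Im\xi\ge0$. The negative real points of $D$
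correspond to $w<-1$, where $W=2r(q-\zeta)>0$ and hence $F_x<0$. Thus $F\ge0$ on the
negative real axis. By monotonicity in $y$ and symmetry, $F\ge0$ on $H$.

\paragraph{The measure.}
On the circle, the radial derivative of $F\circ\psi$ is $-2Wy'(\theta)$. Green's formula in
$|w|>1$ shows that $\mu=\Delta g/(2\pi)$ acts on test functions by
\[
 \int f\,d\mu=\frac1\pi\int_Sf
 +\frac r\pi\int_{-\alpha}^\alpha f(\ii y(\theta))(\cos\theta-\cos\alpha)y'(\theta)\,d\theta.
\]
Substitute $\cos\theta-\cos\alpha=\int_{|\theta|}^\alpha\sin\beta\,d\beta$. The last term
becomes $\int f(\ii t)\rho(t)\,dt$, with
\[
 \rho(t)=\frac r\pi\int_0^\alpha\mathbf 1\{|t|<y(\beta)\}\sin\beta\,d\beta.
\]
Hence $0\le\rho\le r(1-\cos\alpha)/\pi=\rho_0$. Since $y(\beta)\ge r\sin\beta$, we also get
$\rho_0-\rho(t)\le Ct^2$. As $g=\log|z|+o(1)$, the positive measure $\mu$ has mass one, and
$g$ is its potential by Liouville's theorem.

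For $\tau=-\sqrt2$, the set $S$ lies on the imaginary axis. Lowering $\tau$ adds
$2(\tau+\sqrt2)\Re z$ to $V$, up to a constant. This is nonnegative on $H$ and zero on $S$,
so the same measure works for all $\tau<-\sqrt2$. \qed

\section{Real matrices and the proof of Theorem~\ref{thm:real}}\label{app:real}

We use two consequences of the real Schur decomposition \cite{LS,Edelman}. The first is
the joint eigenvalue density, written in terms of the coefficients of $P$, which absorbs
the Vandermonde factor. Under $\PP$, these coefficients have density proportional to
$\prod_jv(\lambda_j)$, where
\[
 v(z)^2=\mathbf 1_H(z)\,e^{-nV(z)}\,e^{2ny^2}\operatorname{erfc}(\sqrt{2n}\,|y|),
 \qquad y=\Im z.
\]
The product of the last two factors lies between $c/(1+\sqrt n|y|)$ and $1$.

Second, given the spectrum, $A$ is orthogonally similar to a block upper triangular matrix
$T$. Real eigenvalues give $1\times1$ blocks, and a pair $x\pm\ii y$ gives a block
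\[
 J=\begin{pmatrix}x&b_1\\-b_2&x\end{pmatrix},\qquad b_1\ge b_2>0,\quad b_1b_2=y^2.
\]
Here $\delta=b_1-b_2$ has density proportional to
$\delta(\delta^2+4y^2)^{-1/2}e^{-n\delta^2/2}$. The entries above the blocks are real
Gaussians of variance $1/n$, and all these variables are independent. In particular,
$\delta^2$ is stochastically dominated by an exponential variable of mean $2/n$.

\paragraph{The hypotheses of Lemma~\ref{lem:min}.}
Consider factorizations $P=Qq$ into real monic polynomials, where $q$ is quadratic with
zeros $z_1,z_2$. The multiplication map is at most $n^2$-to-one, and its Jacobian is the
resultant $|Q(z_1)Q(z_2)|$. Call $q$ \emph{bad} if $|z_1-z_2|<n^{-10}$, or if one of its
zeros has $\phi_Q(z_i)<n^{-10}$ or $|z_i|>R$. By the area formula, the expected number of
bad factors is at most
\[
 n^2\sup_Q\frac{\int_{\text{bad}}|Q(z_1)Q(z_2)|v(z_1)v(z_2)\,dq}
 {\int|Q(z_1)Q(z_2)|v(z_1)v(z_2)\,dq}.
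\]
Here $dq=|x_1-x_2|\,dx_1dx_2$ for real zeros $x_1<x_2$, and $dq=4y\,dx\,dy$ for a conjugate
pair.

Divide both integrals by $\norm Q_*^2e^{-nc_0}$. The integrand is then at most
$\prod_i\phi_Q(z_i)e^{-nF(z_i)/2}$, so the numerator is $O(n^{-10})$. By symmetry, we may
take $\Im z_0\ge0$ in \eqref{eq:peak}. A fixed fraction of that disc lies in $H$ and has
$y\ge c/(2n)$. Integrating over these conjugate pairs shows that the denominator is at
least $cn^{-7/2}$. So, with probability $1-O(n^{-4})$, no factor is bad. Since
$|P'(z_1)|=|Q(z_1)||z_1-z_2|$, every zero of a real quadratic factor then satisfies
\eqref{eq:fekete}.

The only zero that can fail to lie in such a factor is a unique real eigenvalue. Given the
other eigenvalues, its density on $x<0$ is proportional to $|Q_1(x)|e^{-nV(x)/2}$, where
$Q_1$ is their monic polynomial. Jensen's inequality gives $\int_{-1}^0|Q_1|\ge e^{-2n}$.
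When the others have modulus at most $R$, we also have $|Q_1(x)|\le(|x|+R)^n$. So this
eigenvalue is bounded by a constant, except with probability $e^{-n}$. This completes the
proof of Proposition~\ref{prop:regular}.

\paragraph{The recursion.}
Condition on a regular spectrum. With probability $1-O(n^{-2})$, every block has
$\delta\le C\sqrt{\log n/n}$ and $n/4\le\norm A_F^2\le Cn$. This gives the bounds on
$\norm A$.

Solve $(T-zI)X=b$ from the bottom, where $b$ is an independent real Gaussian vector with
entries of variance $1/n$. Track the quantity $1+\sum|X_l|^2$, summed over the entries
found so far. A block $J$ multiplies it by
\begin{equation}\label{eq:realstep}
 1+n^{-1}\norm{(J-zI)^{-1}\eta}^2.
\end{equation}
Given the later blocks, $\eta$ is independent of $J$. Its entries are independent,
identically distributed, centered complex Gaussians with $\EE|\eta_i|^2=1$. They need not
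be circularly symmetric.

\paragraph{Upper bound on $1/\omega_A$.}
A block $J$ with eigenvalues $\lambda,\bar\lambda$ is unitarily similar to a triangular
matrix with off-diagonal entry $\delta$. Put $a=1/(n|\lambda-z|^2)$ and
$a'=1/(n|\bar\lambda-z|^2)$. The conditional mean of \eqref{eq:realstep} is
\[
 1+n^{-1}\EE\norm{(J-zI)^{-1}}_F^2\le1+a+a'+2aa'\le(1+\sqrt2a)(1+\sqrt2a').
\]
For a real eigenvalue the mean is $1+a$. Take $s=2^{1/4}n^{-1/2}$ in \eqref{eq:U}. For
$|\Re z|\le n^{-6}$, we obtain
\[
 \EE\norm{(A-zI)^{-1}}_F^2\le ne^{2\Sigma_s(z)}\le n^Ce^{2\gamma'\sqrt n}.
\]
Integrate over the part of this strip with $|\Im z|\le n+2$, and apply Markov's inequality.
The sub-mean inequality on discs of radius $n^{-6}$ then gives
$\norm{(A-\ii tI)^{-1}}\le n^Ce^{\gamma'\sqrt n}$ for all $|t|\le n+1$, with probability
at least $1-n^{-2}$. For larger $|t|$, the resolvent has norm at most $1$.

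\paragraph{Lower bound on $1/\omega_A$.}
Take $t=n^{-1/8}$ and $z=n^{-1}+\ii t$, and condition also on values of $\delta$ as above.
Consider a block with eigenvalue $\lambda=x+\ii y$, where $y\ge t/2$. Its unit left
eigenvector is $\ell=(\sqrt{b_2},-\ii\sqrt{b_1})/\sqrt{b_1+b_2}$, and
$\norm{(J-zI)^{-1}\eta}\ge|\ell\eta|/|\lambda-z|$. The Gaussian $\ell\eta$ satisfies
\[
 \EE|\ell\eta|^2=1,\qquad
 |\EE(\ell\eta)^2|\le\frac\delta{b_1+b_2}\le\frac\delta t\le n^{-1/4}.
\]
Hence $|\ell\eta|^2\ge(1-n^{-1/4})E$, where $E$ is exponential of mean one given the later
blocks. All other factors are at least $1$. In the notation of Theorem~\ref{thm:complex},
\[
 \tfrac12\log(1+\norm X^2)\ge
 \tfrac12\sum_{\Im\lambda_j\ge t/2}\log\bigl(1+(1-n^{-1/4})a_jE_j\bigr).
\]
The omitted eigenvalues have $\sum a_j\le4/t^2=4n^{1/4}$. By \eqref{eq:L}, the right side
has mean at least $\gamma\sqrt n-Cn^{1/4}$, and it concentrates as in \eqref{eq:conc}.
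Since $\norm X\le\norm b/\omega_A$, the lower bound follows. \qed

\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

Write \eqref{eq:density} as $e^{-\mathcal H}$, with
$\mathcal H=n\sum_jV(\lambda_j)-\sum_{i\ne j}\log|\lambda_i-\lambda_j|$. Put
$I_0=c_0+\int g\,d\mu$. Spread a unit mass uniformly over the circle of radius $1/n$ about
each eigenvalue, and subtract $n\mu$ to obtain a signed measure $\sigma$ of mass zero. Let
$\mathcal E=-\iint\log|z-w|\,d\sigma\,d\sigma$. Subharmonicity of the logarithm and the
Lipschitz property of $g$ give
\[
 \mathcal H\ge n^2I_0+n\sum_jF(\lambda_j)+\mathcal E-Cn\log n.
\]

Let $\mu'$ be the convolution of $\mu$ with the uniform law on the disc of radius $1/n$
about $-1/n$. It is supported in $H$ and has density at most $n^2$. Because $g$ is
Lipschitz, the mean of $\mathcal H$ over independent samples from $\mu'$ is
$n^2I_0+O(n)$. Jensen's inequality gives
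$\int_{H^n}e^{-\mathcal H}\ge e^{-n^2I_0-Cn\log n}$. Since $\int_He^{-nF}\le C$, we
conclude that
\[
 \PP(\mathcal E\ge u)\le e^{-u+Cn\log n}.
\]

Now let $f(x+\ii y)=(1-|x|/\delta)_+(1-|y|)_+$ and
$2c_1=\int(1-|t|)_+\rho(t)\,dt>0$. If the rectangle contains fewer than $c_1n$ eigenvalues,
then $\int f\,d\sigma\le-c_1n$. The Dirichlet integral of the potential of $\sigma$ is
$2\pi\mathcal E$, so integration by parts and the Cauchy--Schwarz inequality give
\[
 \Bigl|\int f\,d\sigma\Bigr|^2\le\frac{\mathcal E}{2\pi}\int|\nabla f|^2
 \le\frac{C\mathcal E}\delta.
\]
Thus $\mathcal E\ge cn^2\delta$ on this event. For $\delta\ge n^{-1/2}$, this dominates
$n\log n$, and the lemma follows. \qed

\end{document}
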